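\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{co\text{-}NP}}}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}}
\newcommand{\AR}{\ensuremath{\forall\mathbb{R}}}
\newcommand{\st}{\ \text{ subj.\ to }\ }
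\DeclareMathOperator{\diag}{diag}

\title{Strongly Zero Duality Gap in Interval Linear Programming\\ Is Complete for the Universal Theory of the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval linear program has strongly zero duality gap (DG) if the primal and the dual optimal value agree for every choice of data from the given intervals. Novotná, Hladík and Masařík proved that testing this property is \coNP-hard for two of the three standard types of programs. They left open the complexity for the third type, completeness for any type, and a full characterization.

We settle these questions. For all three types the problem is complete for the universal theory of the reals, so it is not in \coNP{} unless $\NP=\ER$. We characterize the property by explicit inequalities in a pair of infeasibility certificates. For the third type, we show that the problem is polynomial if the matrix has at most one interval entry, and \coNP-complete for every fixed number of interval entries from two on. Finally, we prove that a nonzero gap can always be exhibited by a rational scenario, but that such a scenario may need exponentially many bits.
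\end{abstract}

\section{Introduction}

Interval linear programming studies linear programs whose coefficients are known only to lie in given intervals; see the monograph by Hladík~\cite{Hla25}. A common step in the analysis of such a program is to pass to its dual. This preserves all optimal values provided that no choice of the coefficients makes the primal and the dual program infeasible at once. Novotná, Hladík and Masařík~\cite{NHM} called this property strongly zero duality gap and began its systematic study.

If the constraint matrix is known exactly, primal and dual infeasibility depend on disjoint parts of the data and can be examined separately. An uncertain matrix is shared by the two programs. We show that this single dependency can express arbitrary systems of polynomial equations, even though the intervals themselves vary independently.

\subsection{Problem formulation}

An \emph{interval matrix} is a set $\bA=\{A\in\R^{m\times n}:\ul A\le A\le\ol A\}$, with the inequalities read entrywise. Interval vectors are defined in the same way. An \emph{interval linear program} (ILP) is given by $\bA$, $\bb$, $\bc$ and one of the three types in Table~\ref{tab:types}. Each \emph{scenario} $(A,b,c)\in\bA\times\bb\times\bc$ determines a primal and a dual linear program. Their optimal values differ exactly when both programs are infeasible.

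\begin{definition}
A \emph{gap scenario} is a scenario whose primal and dual programs are both infeasible. An ILP has \emph{strongly zero DG} if it has no gap scenario.
\end{definition}

\begin{table}[ht]
\centering
\begin{tabular}{cll}
\toprule
Type & Primal program & Dual program\\
\midrule
(A) & $\min c^\top x\st Ax=b,\ x\ge0$ & $\max b^\top y\st A^\top y\le c$\\
(B) & $\min c^\top x\st Ax\le b$ & $\max b^\top y\st A^\top y=c,\ y\le0$\\
(C) & $\min c^\top x\st Ax\le b,\ x\ge0$ & $\max b^\top y\st A^\top y\le c,\ y\le0$\\
\bottomrule
\end{tabular}
\caption{The three types of programs.}\label{tab:types}
\end{table}

In Sections~\ref{sec:comp} and~\ref{sec:rat} all interval endpoints are rational and are encoded in binary.

\subsection{Notation, preliminaries and state of the art}

We write $A_c=\frac12(\ul A+\ol A)$ and $A_\Delta=\frac12(\ol A-\ul A)$, and likewise for vectors. An \emph{interval entry} of $\bA$ is an entry of positive width. A matrix or vector without such entries is called \emph{real}. The all-ones vector is $\one$, the entrywise product is $\circ$, and $|x|$ is taken entrywise.

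The class \ER{} consists of the problems that reduce in polynomial time to deciding existential first-order sentences over the ordered field $\R$. The class \AR{} consists of their complements. One has $\NP\subseteq\ER\subseteq\mathsf{PSPACE}$~\cite{Can}. Existential sentences with a fixed number of variables and polynomials of fixed degree are decidable in polynomial time~\cite{Ren}.

For a real matrix, an ILP has strongly zero DG if and only if its primal program is feasible in all scenarios or its dual program is~\cite[Thm.~1]{NHM}. For type~(C) this gives a polynomial test~\cite[Thm.~6]{NHM}. For types (A) and (B) the problem is \coNP-hard, already with a real matrix~\cite[Thm.~5]{NHM}. For an interval matrix, the same paper gives some necessary and some sufficient conditions. It asks for a full characterization, for the complexity of type~(C), and for completeness results. It also points out that a gap scenario is not obviously a short certificate, since its entries are real numbers. We know of no later work that answers these questions. Related \NP-hardness results concern weak optimality of a given point~\cite{RHG} and linear programs with a parametric matrix~\cite{BCLL}.

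We use the following four known results.

\begin{proposition}[Hoffman~\cite{Hof}]\label{prop:hoffman}
Let the arcs of a directed graph have real lower and upper bounds $l\le u$. A circulation $z$ with $l\le z\le u$ exists if and only if, for every vertex set $W$, the sum of $l$ over the arcs leaving $W$ is at most the sum of $u$ over the arcs entering $W$.
\end{proposition}

\begin{proposition}[Goldman and Tucker~\cite{GT}]\label{prop:gt}
If a linear program and its dual are feasible, they have a pair of optimal solutions in which, for each sign-restricted variable, the variable or the slack of the corresponding constraint of the other program is nonzero.
\end{proposition}

\begin{proposition}[Abrahamsen, Adamaszek and Miltzow~\cite{AAM}]\label{prop:inv}
The following problem, called ETR-INV, is \ER-complete: decide whether a system of equations of the forms $u_i=1$, $u_i+u_j=u_k$ and $u_iu_j=1$ has a solution in $[\frac12,2]^n$.
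\end{proposition}

\begin{proposition}[a special case of Jeronimo, Perrucci and Tsigaridas {\cite[Thm.~1]{JPT}}]\label{prop:jpt}
Let $n\ge2$ and $H\ge6n$. Let $g\in\mathbb Z[u_1,\dots,u_n]$ have degree at most $4$ and coefficients of absolute value at most $H$. If the minimum of $g$ over $[\frac12,2]^n$ is positive, then it is at least $(16H4^n)^{-n8^n}$.
\end{proposition}

\subsection{Our results}

We give a full characterization of strongly zero DG for all three types (Thm.~\ref{thm:char}).

Our main result is that testing strongly zero DG is \AR-complete for each of the types (A), (B) and (C) (Thm.~\ref{thm:main}). This holds even if $\bb$ and $\bc$ are real and every row and column of $\bA$ has at most one interval entry. We also determine the complexity for every fixed bound on the number of interval entries (Thms.~\ref{thm:one} and~\ref{thm:two}). Table~\ref{tab:results} gives an overview.

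Finally, rational gap scenarios are dense among all gap scenarios (Thm.~\ref{thm:dense}), but all of them can have exponential size (Thm.~\ref{thm:size}). Both statements are unconditional.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Type & $k\le1$ & fixed $k\ge2$ & $k$ unrestricted\\
\midrule
(A), (B) & \coNP-complete & \coNP-complete & \AR-complete\\
(A), (B) with real $\bb,\bc$ & polynomial & \coNP-complete & \AR-complete\\
(C) & polynomial & \coNP-complete & \AR-complete\\
\bottomrule
\end{tabular}
\caption{Testing strongly zero DG when $\bA$ has at most $k$ interval entries. The \coNP-hardness in the first row and the polynomial cases with $k=0$ were known~\cite{NHM}.}\label{tab:results}
\end{table}

\section{Characterization of Strongly Zero Duality Gap}

\subsection{Certificates for a single scenario}

Applying the Farkas lemma to the dual and to the primal program gives the following statement.

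\begin{proposition}\label{prop:farkas}
A scenario $(A,b,c)$ is a gap scenario if and only if there are $x\in\R^n$ and $y\in\R^m$ with $c^\top x<0$, $b^\top y<0$ and
\begin{equation}\label{eq:cert}
\begin{array}{lll}
Ax=0,\ x\ge0, & A^\top y\ge0 & \text{for type (A)},\\
Ax\le0, & A^\top y=0,\ y\ge0 & \text{for type (B)},\\
Ax\le0,\ x\ge0,\quad & A^\top y\ge0,\ y\ge0\quad & \text{for type (C)}.
\end{array}
\end{equation}
The conditions on $x$ are solvable exactly when the dual program is infeasible, and those on $y$ exactly when the primal program is.
\end{proposition}

We call such a pair $(x,y)$ a \emph{certificate}. Its two parts can be scaled by independent positive factors. For every type, (\ref{eq:cert}) implies $y_i(Ax)_i\le0\le x_j(A^\top y)_j$ for all $i,j$. The terms on the left sum to $y^\top Ax$, and so do those on the right. Hence
\begin{equation}\label{eq:compl}
y_i(Ax)_i=0\quad\text{and}\quad x_j(A^\top y)_j=0\qquad\text{for all }i,j.
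\end{equation}

\subsection{Eliminating the scenario}

Let $X$ be the set of vectors $x$ that satisfy their part of Proposition~\ref{prop:farkas} in some scenario, and define $Y$ in the same way. As $A$ runs over $\bA$, the vector $Ax$ fills the box with center $A_cx$ and radius $A_\Delta|x|$. This is the observation behind the Oettli--Prager and Gerlach theorems (see~\cite{Roh}). It gives the explicit descriptions in Table~\ref{tab:XY}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cll}
\toprule
Type & $x\in X$ & $y\in Y$\\
\midrule
(A) & $\ul Ax\le0\le\ol Ax,\ \ x\ge0,\ \ \ul c^\top x<0$ & $A_c^\top y\ge-A_\Delta^\top|y|,\ \ b_c^\top y<b_\Delta^\top|y|$\\
(B) & $A_cx\le A_\Delta|x|,\ \ c_c^\top x<c_\Delta^\top|x|$ & $\ul A^\top y\le0\le\ol A^\top y,\ \ y\ge0,\ \ \ul b^\top y<0$\\
(C) & $\ul Ax\le0,\ \ x\ge0,\ \ \ul c^\top x<0$ & $\ol A^\top y\ge0,\ \ y\ge0,\ \ \ul b^\top y<0$\\
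\bottomrule
\end{tabular}
\caption{The sets $X$ and $Y$.}\label{tab:XY}
\end{table}

It remains to say when one matrix serves both $x$ and $y$. The answer has the same shape as Hladík's description of the solutions of a symmetric interval system~\cite{Hla08}.

\begin{theorem}\label{thm:char}
An ILP of type (A), (B) or (C) has strongly zero DG if and only if there is no pair $(x,y)\in X\times Y$ such that
\begin{equation}\label{eq:cut}
\sum_{i,j}(p_i-q_j)\,(A_c)_{ij}\,y_ix_j\ \le\ \sum_{i,j}|p_i-q_j|\,(A_\Delta)_{ij}\,|y_ix_j|
\qquad\text{for all }p\in\{0,1\}^m,\ q\in\{0,1\}^n.
\end{equation}
\end{theorem}

\begin{proof}
Given $x$ and $y$, take the bipartite directed graph with an arc from every row $i$ to every column $j$. Give this arc the bounds $(A_c)_{ij}y_ix_j\pm(A_\Delta)_{ij}|y_ix_j|$. The numbers between these bounds are precisely the values $y_iA_{ij}x_j$ with $A\in\bA$. Encode a vertex set by its indicator vector $(p,q)$. By Proposition~\ref{prop:hoffman}, a circulation within the bounds exists if and only if (\ref{eq:cut}) holds.

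Let $(x,y)$ be a certificate of a gap scenario $(A,b,c)$. Then $(x,y)\in X\times Y$, and by (\ref{eq:compl}) the numbers $z_{ij}=y_iA_{ij}x_j$ form a circulation. So (\ref{eq:cut}) holds.

Conversely, let $(x,y)\in X\times Y$ satisfy (\ref{eq:cut}), and let $z$ be a circulation within the bounds. Let $(A',c)$ witness $x\in X$ and let $(A'',b)$ witness $y\in Y$. Define $A\in\bA$ by
\[
A_{ij}=\begin{cases}
z_{ij}/(y_ix_j)&\text{if }y_ix_j\ne0,\\
A'_{ij}&\text{if }y_i=0,\\
A''_{ij}&\text{if }y_i\ne0\text{ and }x_j=0.
\end{cases}
\]
Then $z_{ij}=y_iA_{ij}x_j$ on all arcs. If $y_i\ne0$, flow conservation gives $(Ax)_i=0$, and otherwise $(Ax)_i=(A'x)_i$. If $x_j\ne0$, flow conservation gives $(A^\top y)_j=0$, and otherwise $(A^\top y)_j=((A'')^\top y)_j$. Thus (\ref{eq:cert}) holds, and $(A,b,c)$ is a gap scenario.
\end{proof}

For a real matrix, both sides of (\ref{eq:cut}) vanish on $X\times Y$ by (\ref{eq:compl}). The criterion then says that $X$ or $Y$ is empty, which is \cite[Thm.~1]{NHM}.

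\begin{example}
Consider $\min -x_2$ subject to $[-1,1]\,x_1+x_2\le-1$, $x\ge0$, a type~(C) variant of \cite[Ex.~2]{NHM}. The sets $X=\{x:x_1\ge x_2>0\}$ and $Y=\{y:y>0\}$ are both nonempty. For $p=1$ and $q=(1,0)$, inequality (\ref{eq:cut}) reads $yx_2\le0$. It fails on all of $X\times Y$, so DG is strongly zero.
\end{example}

\section{Computational Complexity}\label{sec:comp}

All our lower bounds are proved for type~(C). They carry over by the following observation.

\begin{proposition}\label{prop:transfer}
Convert a type~(C) ILP to type~(A) by adding slack variables of zero cost, or to type~(B) by adding the rows $-x\le0$. Then the scenarios of the two ILPs correspond bijectively, and so do their gap scenarios.
\end{proposition}

\begin{proof}
Only real entries $0$ and $\pm1$ are added. In each scenario the conversion changes neither primal nor dual feasibility.
\end{proof}

\subsection{General interval matrix}

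\begin{theorem}\label{thm:main}
For each of the types (A), (B) and (C), it is \AR-complete to decide whether an ILP has strongly zero DG. For every fixed rational $\rho\in(0,1]$, this remains true under all of the following restrictions:
\begin{itemize}
\item[(i)] $\bb$ and $\bc$ are real;
\item[(ii)] every row and every column of $\bA$ has at most one interval entry;
\item[(iii)] every interval entry is $[1-\rho,1+\rho]$, and the other data lie in a finite set depending only on $\rho$.
\end{itemize}
\end{theorem}

The reduction uses $2\times2$ blocks, each of which forces a ratio of two coordinates of $x$ to equal a ratio of two coordinates of $y$. Together with linear constraints on $x$ and on $y$, this expresses multiplication. The difficulty is that a row added to constrain $x$ also adds a coordinate to $y$, which disturbs the conditions on $y$, and vice versa. The two inequalities $c^\top x<0$ and $b^\top y<0$ have no such side effect. We use them to bound all disturbances by a variable $\eps$, and we let the disturbed system itself force $\eps$ to be tiny.

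\begin{definition}
An \emph{inversion system} consists of variables $u_1,\dots,u_N,\eps$, a set $E$ of index pairs $(i,j)$, and a list of linear equations and non-strict linear inequalities. Their coefficients and constant terms are integers of absolute value at most $5$. The list contains $\eps\le1$, and $2u_i\ge1$ and $u_i\le2$ for all $i$.

A point $(u,\eps)$ with $\eps>0$ that satisfies the list is an \emph{exact solution} if $u_iu_j=1$ for all $(i,j)\in E$. It is a \emph{relaxed solution} if $|u_iu_j-1|\le\eps$ for all $(i,j)\in E$.
\end{definition}

Producing a doubly exponentially small tolerance by repeated squaring is a standard device~\cite{SS,AAM}. We need a version in which the squarings are themselves accurate only up to that tolerance. The \emph{chain of length $L$} is the inversion system with variables $r_0,\dots,r_L,s_0,\dots,s_{L-1},\eps$, the pairs $(r_k,s_k)$ for $k<L$, the obligatory bounds, and the constraints
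\[
4r_0=5,\qquad r_{k+1}=r_k+s_k-1\quad(0\le k<L),\qquad r_k\ge1+2\eps\quad(0\le k\le L).
\]

\begin{lemma}\label{lem:chain}
The chain has an exact solution. Every relaxed solution satisfies $2\eps\le r_L-1\le\frac12\,2^{-2^L}$.
\end{lemma}

\begin{proof}
Put $t_k=r_k-1$, so $t_0=\frac14$. The choice $s_k=1/r_k$ gives $t_{k+1}=t_k^2/(1+t_k)$. This sequence is positive and decreasing, and $\eps=t_L/2$ completes an exact solution.

In a relaxed solution we have $t_k\ge2\eps>0$, and so $s_k\le(1+\eps)/r_k\le1/r_k+\eps$. Therefore
\[
t_{k+1}\le t_k^2+\eps\le t_k^2+\tfrac12t_{k+1}.
\]
This means $2t_{k+1}\le(2t_k)^2$, and induction gives $2t_k\le2^{-2^k}$.
\end{proof}

\begin{lemma}\label{lem:robust}
From an instance of ETR-INV one can compute in polynomial time an inversion system that has an exact solution if the instance is solvable, and has no relaxed solution otherwise.
\end{lemma}

\begin{proof}
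Let the instance have $n\ge2$ variables and $m$ equations. Put $\ell=n+m$ and $L=6\ell$. To the chain of length $L$ add the variables of the instance with their bounds, its linear equations, and a pair $(i,j)$ for each equation $u_iu_j=1$. If the instance is solvable, Lemma~\ref{lem:chain} gives an exact solution.

Suppose that it is not solvable. Let $g$ be the sum of the squared residuals of its $m$ equations. This polynomial has degree at most $4$, its coefficients are at most $9m$ in absolute value, and it is positive on $[\frac12,2]^n$. Apply Proposition~\ref{prop:jpt} with $H=9\ell$. Since
\[
n8^n\log_2(16H4^n)\le2^{4\ell}(8+3\ell)\le2^L,
\]
we get $g\ge2^{-2^L}$ on $[\frac12,2]^n$. A relaxed solution would have $\eps\le2^{-2^L}$ by Lemma~\ref{lem:chain}, and hence $g(u)\le m\eps^2<2^{-2^L}$. So there is none.
\end{proof}

\begin{lemma}\label{lem:embed}
Fix a rational $\rho\in(0,1]$ and put $\delta=\rho/2$. From an inversion system one can compute in polynomial time a type~(C) ILP that satisfies (i)--(iii) of Theorem~\ref{thm:main} and has the following properties.
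\begin{itemize}
\item[(a)] If the system has an exact solution, then the ILP has a gap scenario.
\item[(b)] For every gap scenario the system has a relaxed solution $(u,\eps)$ with $|a_i-1-\delta u_i|\le\delta\eps$ for all $i$. Here $a_1,\dots,a_N$ are the values of $N$ designated interval entries in that scenario.
\end{itemize}
The numbers of rows and columns are linear in the total number of variables, pairs and constraints.
\end{lemma}

\begin{proof}
\emph{Construction.} We use one block for each $g\in\Gamma:=\{1,\dots,N\}\cup E$. Take two vectors of variables of the same length,
\[
\xi=\bigl(h,u,\eps,(\alpha_g,\beta_g)_{g\in\Gamma}\bigr),\qquad
\eta=\bigl(h',u',\eps',(\alpha'_g,\beta'_g)_{g\in\Gamma}\bigr).
\]
Impose the linear constraints of the system on $(u,\eps)$, with the constant terms multiplied by $h$. Impose them also on $(u',\eps')$, with the constant terms multiplied by $h'$. Add the equations
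\begin{equation}\label{eq:copies}
\begin{array}{lll}
(\alpha_g,\beta_g)=(h,\ h+\delta u_i),\quad&(\alpha'_g,\beta'_g)=(h',\ h'+\delta u'_i)\quad&\text{for }g=i,\\[2pt]
(\alpha_g,\beta_g)=(h,\ h+\delta u_i),&(\alpha'_g,\beta'_g)=(u'_j,\ u'_j+\delta h')&\text{for }g=(i,j).
\end{array}
\end{equation}
Write every equation as two inequalities. The conditions on $\xi$ then take the form $P\xi\le0$, and those on $\eta$ take the form $Q\eta\le0$. The columns of $P$ belonging to $\alpha_g,\beta_g$ and the columns of $Q$ belonging to $\alpha'_g,\beta'_g$ have entries in $\{0,\pm1\}$.

Let $\bM$ be the square interval matrix with rows indexed by the coordinates of $\eta$ and columns indexed by those of $\xi$, defined as follows. In rows $\alpha'_g,\beta'_g$ and columns $\alpha_g,\beta_g$ it has the block
\[
\begin{pmatrix}a_g&-1\\-1&\tilde a_g\end{pmatrix},\qquad a_g,\tilde a_g\in[1-\rho,1+\rho]\ \text{ independently},
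\]
and it is zero elsewhere. Put $\kappa=15/\delta$. Define $\bA$ and the real vectors $c$, $b$ by
\[
\bA=\begin{pmatrix}\bM&-Q^\top\\P&0\end{pmatrix},\qquad
c^\top\begin{pmatrix}\xi\\\lambda\end{pmatrix}=\kappa\,\one^\top\lambda-\eps,\qquad
b^\top\begin{pmatrix}\eta\\\mu\end{pmatrix}=\kappa\,\one^\top\mu-\eps'.
\]
Restrictions (i)--(iii) and the size bound are immediate. By Proposition~\ref{prop:farkas}, a matrix $M\in\bM$ gives a gap scenario if and only if there are $\xi,\lambda,\eta,\mu\ge0$ with
\begin{align}
P\xi&\le0,& M\xi&\le Q^\top\lambda,&\kappa\,\one^\top\lambda&<\eps,\label{eq:x}\\
Q\eta&\le0,& M^\top\eta&\ge-P^\top\mu,&\kappa\,\one^\top\mu&<\eps'.\label{eq:y}
\end{align}

\emph{Proof of (a).} Let $(u,\eps)$ be an exact solution. Put $h=h'=1$, $u'=u$, $\eps'=\eps$, $\lambda=0$ and $\mu=0$, and define the remaining coordinates by (\ref{eq:copies}). For $g=i$ and for $g=(i,j)$ choose $a_g=1+\delta u_i$ and $\tilde a_g=1/a_g$. Both numbers lie in $[1-\rho,1+\rho]$. The block of $g$ is symmetric and annihilates the vector $(1,a_g)$. Both $(\alpha_g,\beta_g)$ and $(\alpha'_g,\beta'_g)$ are multiples of this vector; for $g=(i,j)$ this uses $u_iu_j=1$. Hence $M\xi=0$ and $M^\top\eta=0$, and (\ref{eq:x}) and (\ref{eq:y}) hold.

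\emph{Proof of (b).} Suppose that (\ref{eq:x}) and (\ref{eq:y}) hold. Then $h\ge\eps>0$ and $h'\ge\eps'>0$. We scale the two parts of the certificate so that $h=h'=1$. Now $(u,\eps)$ and $(u',\eps')$ both satisfy the linear constraints of the system. In particular $u,u'\in[\frac12,2]^N$, and all of $\alpha_g,\beta_g,\alpha'_g,\beta'_g$ lie in $(0,\frac52]$.

Put $\eps^*=\max\{\eps,\eps'\}$ and $\theta=\eps^*/\kappa$, so that $\one^\top\lambda\le\theta$ and $\one^\top\mu\le\theta$. Fix $g$ and drop it from the notation. The relevant columns of $P$ and $Q$ have entries in $\{0,\pm1\}$, so the middle conditions of (\ref{eq:x}) and (\ref{eq:y}) give
\begin{align}
a\alpha&\le\beta+\theta,&a\alpha'&\ge\beta'-\theta,\label{eq:a}\\
\tilde a\beta&\le\alpha+\theta,&\tilde a\beta'&\ge\alpha'-\theta.\label{eq:at}
\end{align}
Eliminating $a$ from (\ref{eq:a}) yields $\alpha\beta'-\alpha'\beta\le\theta(\alpha+\alpha')$. Eliminating $\tilde a$ from (\ref{eq:at}) yields $\alpha'\beta-\alpha\beta'\le\theta(\beta+\beta')$. Therefore
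\[
|\alpha\beta'-\alpha'\beta|\le5\theta=\delta\eps^*/3.
\]
By (\ref{eq:copies}), the difference $\alpha\beta'-\alpha'\beta$ equals $\delta(u'_i-u_i)$ for $g=i$, and $\delta(1-u_iu'_j)$ for $g=(i,j)$. Thus
\begin{equation}\label{eq:close}
|u_i-u'_i|\le\eps^*/3\quad(1\le i\le N),\qquad|u_iu'_j-1|\le\eps^*/3\quad((i,j)\in E).
\end{equation}
For $(i,j)\in E$ we conclude that
\begin{align*}
|u_iu_j-1|&\le|u_iu'_j-1|+u_i|u_j-u'_j|\le\eps^*,\\
|u'_iu'_j-1|&\le|u_iu'_j-1|+u'_j|u_i-u'_i|\le\eps^*.
\end{align*}
So whichever of $(u,\eps)$ and $(u',\eps')$ has last coordinate $\eps^*$ is a relaxed solution.

Finally, (\ref{eq:a}) for $g=i$ reads $\delta u'_i-\theta\le a_i-1\le\delta u_i+\theta$. By (\ref{eq:close}), the number $a_i-1$ is within $6\theta\le\delta\eps^*$ of both $\delta u_i$ and $\delta u'_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:farkas}, the existence of a gap scenario is an existential sentence of polynomial size in the variables $A,b,c,x,y$. So the problem is in \AR.

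Lemmas~\ref{lem:robust} and~\ref{lem:embed} map an instance of ETR-INV to a type~(C) ILP that has a gap scenario if and only if the instance is solvable. By Proposition~\ref{prop:inv}, this proves \AR-hardness for type~(C). The conversions of Proposition~\ref{prop:transfer} preserve (i)--(iii), which proves it for types (A) and (B).
\end{proof}

The criteria in~\cite{NHM} for a real matrix require the feasibility of one linear system for each sign vector. Any criterion of that kind places the problem in \coNP, so we obtain the following limitation.

\begin{corollary}
Unless $\NP=\ER$, for none of the three types is strongly zero DG equivalent to a polynomial-time test succeeding for all sign vectors of polynomial length.
\end{corollary}

\subsection{Matrix with a fixed number of interval entries}

\begin{theorem}\label{thm:one}
Consider ILPs that are of type~(C) or have real $\bb$ and $\bc$. If $\bA$ has at most one interval entry, then strongly zero DG can be tested in polynomial time.
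\end{theorem}

\begin{proof}
Certificates of type~(C) are nonnegative, so there we may fix $b=\ul b$ and $c=\ul c$. Hence assume that $b$ and $c$ are real. Let all entries of $\bA$ be real except possibly the one at position $(i,j)$, and denote its value by $a$. The only nonlinear terms in (\ref{eq:cert}) are $ax_j$ and $ay_i$. After scaling we may assume $x_j,y_i\in\{-1,0,1\}$. Each of the nine choices leaves a system of strict and non-strict linear inequalities in $(a,x,y)$, which is decided by linear programming.
\end{proof}

A second interval entry makes the problem hard. In the reduction, the optimal solution of a linear program decodes a truth assignment from one real parameter. This idea was used by Sugishita and Carvalho~\cite{SC} for bilevel programs with one upper-level variable. In our setting, optimality has to be enforced by the simultaneous infeasibility of the two programs.

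\begin{theorem}\label{thm:two}
Fix $k\ge0$ and one of the three types. For ILPs whose matrix has at most $k$ interval entries, testing strongly zero DG is in \coNP. For $k\ge2$ it is \coNP-complete, even if $\bb$ and $\bc$ are real.
\end{theorem}

\begin{proof}
\emph{Membership.} We verify the existence of a gap scenario nondeterministically. A certificate stays valid if $b$ and $c$ are replaced by vertices of $\bb$ and $\bc$ that minimize $b^\top y$ and $c^\top x$. We guess these vertices.

Let $t\in\R^k$ collect the values of the interval entries. Normalize $c^\top x=b^\top y=-1$, split the free variables and add slacks. Each of the two systems of Proposition~\ref{prop:farkas} takes the form $F(t)z=e$, $z\ge0$. Here $e\ne0$ is constant, and $F(t)$ is affine in $t$ with at most $2k$ nonconstant entries. Such a system is feasible if and only if it has a basic feasible solution. Equivalently, there are a row set $I$ and a column set $J$ of equal size such that $D=\det F_{IJ}(t)$ and $w=\operatorname{adj}(F_{IJ}(t))\,e_I$ satisfy
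\[
D\ne0,\qquad Dw\ge0,\qquad F_{*J}(t)\,w=De.
\]
We guess $I$ and $J$ for both systems. What remains is a system of polynomial conditions of degree $O(k)$ on $t$, together with the interval bounds. Since $k$ is fixed, the polynomials can be computed by interpolation, and the system can be decided~\cite{Ren}, in polynomial time.

\emph{Hardness.} Take a Boolean formula in conjunctive normal form with $n$ variables and three literals per clause. We use nonnegative variables $h,v,z_1,\dots,z_{n+1}$. For a literal $\ell$, let $z_\ell$ stand for $z_i$ if $\ell$ is the $i$th variable, and for $h-z_i$ if $\ell$ is its negation. Put $\psi(z)=\sum_{i=1}^{n+1}8^{-i}z_i$. Consider the type~(C) ILP that minimizes $v-h$ subject to
\begin{align}
&z_1\le ah,\qquad z_{i+1}\le4z_i,\quad z_{i+1}\le4h-4z_i,\quad z_{i+1}\le h\quad(1\le i\le n),\label{eq:tent}\\
&a'h-\psi(z)\le-1,\label{eq:value}\\
&z_{i+1}\le v\quad(1\le i\le n),\qquad4h-4\textstyle\sum_{\ell\in C}z_\ell\le v\quad\text{for each clause }C.\label{eq:check}
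\end{align}
The only interval entries come from $a,a'\in[0,1]$.

The function $\tau(s)=\min\{4s,4-4s,1\}$ is $4$-Lipschitz and maps $[0,1]$ into itself. For $h=1$, the constraints (\ref{eq:tent}) define the polytope
\[
Z(a)=\{z\ge0:\ z_1\le a,\ z_{i+1}\le\tau(z_i)\text{ for }1\le i\le n\}.
\]
It contains the point $z^*=z^*(a)$ given by $z^*_1=a$ and $z^*_{i+1}=\tau(z^*_i)$. We claim that $z^*$ is the unique maximizer of $\psi$ on $Z(a)$. For $z\in Z(a)$ put $d_1=a-z_1\ge0$ and $d_{i+1}=\tau(z_i)-z_{i+1}\ge0$. Induction gives $|z_i-z_i^*|\le\sum_{j\le i}4^{i-j}d_j$, and hence $z_i-z^*_i\le-d_i+\sum_{j<i}4^{i-j}d_j$. Therefore
\[
\psi(z)-\psi(z^*)\le\sum_{j=1}^{n+1}8^{-j}d_j\Bigl(-1+\sum_{i=j+1}^{n+1}2^{j-i}\Bigr).
\]
Every bracket is negative, which proves the claim. Put $\varphi(a)=\psi(z^*(a))\in[0,1]$.

If $h=0$, then (\ref{eq:tent}) forces $z=0$, which violates (\ref{eq:value}). If $h>0$, then (\ref{eq:tent}) says $z/h\in Z(a)$. Since $h$ and $v$ may be arbitrarily large, the primal program is infeasible if and only if $a'\ge\varphi(a)$.

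A certificate of dual infeasibility has $h>v\ge0$ and can be scaled to $h=1$. So the dual program is infeasible if and only if some $z\in Z(a)$ satisfies $\psi(z)\ge a'$ and
\begin{equation}\label{eq:sat}
z_{i+1}<1\quad(1\le i\le n),\qquad\textstyle\sum_{\ell\in C}z_\ell>\frac34\quad\text{for each clause }C.
\end{equation}
Both programs are thus infeasible exactly when $a'=\varphi(a)$ and $z^*(a)$ satisfies (\ref{eq:sat}).

Suppose that $z^*(a)$ satisfies (\ref{eq:sat}). For $i\le n$ we have $\tau(z^*_i)<1$, so $z^*_i<\frac14$ or $z^*_i>\frac34$. Each clause has a literal of value above $\frac14$, and hence above $\frac34$. Setting the $i$th variable to true exactly when $z^*_i>\frac34$ satisfies the formula.

Conversely, take a satisfying assignment and put $z_{n+1}=\frac12$. For $i=n,\dots,1$, put $z_i=1-z_{i+1}/4$ if the $i$th variable is true, and $z_i=z_{i+1}/4$ otherwise. Then $z\in(0,1)^{n+1}$, $z=z^*(z_1)$, and (\ref{eq:sat}) holds.

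Hence a gap scenario exists if and only if the formula is satisfiable. Proposition~\ref{prop:transfer} extends this to types (A) and (B).
\end{proof}

Together with the hardness in \cite[Thm.~5]{NHM}, the membership part gives the remaining entry of Table~\ref{tab:results}.

\section{Rational Gap Scenarios}\label{sec:rat}

We now ask whether a gap scenario can be written down as a proof that DG is not strongly zero. First we show that it may be too long.

\begin{theorem}\label{thm:size}
For every $L\ge1$ and each of the three types there is an ILP with $O(L)$ rows and columns, and with data from a fixed finite set, that has the following property. It has a gap scenario, and every rational gap scenario has an entry with denominator at least $2^{2^L}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:embed} with $\rho=1$ to the chain of length $L$. A gap scenario exists by Lemma~\ref{lem:chain}. In any gap scenario, let $a$ be the designated entry of the variable $r_L$. There is a relaxed solution with $|2a-2-r_L|\le\eps$, and Lemma~\ref{lem:chain} gives
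\[
0<r_L-1-\eps\le2a-3\le r_L-1+\eps\le2^{-2^L}.
\]
If $a$ is rational with denominator $q$, then $2a-3\ge1/q$, so $q\ge2^{2^L}$. Proposition~\ref{prop:transfer} covers the other two types.
\end{proof}

Instances of ETR-INV can force irrational solutions, so one might expect the same for gap scenarios. This never happens.

\begin{theorem}\label{thm:dense}
For an ILP of type (A), (B) or (C) with rational endpoints, the rational gap scenarios are dense in the set of all gap scenarios. In particular, DG is strongly zero if it is zero in every rational scenario.
\end{theorem}

We need two lemmas. The first is a form of Bernstein's theorem on entrywise products of two linear spaces~\cite{Ber}; see also~\cite{ADT}. We include a direct proof of the version we use. For a subspace $U\subseteq\R^S$ and a set $T\subseteq S$, let $U_T$ be the projection of $U$ to $\R^T$.

\begin{lemma}\label{lem:hadamard}
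Let $|S|\ge2$ and let $U,V\subseteq\R^S$ be subspaces with $\dim U+\dim V\le|S|$. Suppose that $\dim U_T+\dim V_T>|T|$ for all nonempty $T\subsetneq S$. Then, for all $(x,y)$ in a dense subset of $U\times V$, the kernel of the map
\[
\Phi_{x,y}\colon U\times V\to\R^S,\qquad(\xi,\eta)\mapsto y\circ\xi-x\circ\eta,
\]
is the line spanned by $(x,y)$.
\end{lemma}

\begin{proof}
For nonempty $T\subseteq S$ define $\Phi^T_{x,y}\colon U_T\times V_T\to\R^T$ by the same formula, using the projections $x_T,y_T$. By the hypothesis for singletons, no coordinate vanishes identically on $U$ or on $V$. Choose $(x,y)$ with no zero coordinate and such that every $\Phi^T:=\Phi^T_{x,y}$ has the largest possible rank. These are finitely many nonempty Zariski-open conditions, so they hold on a dense set. The kernel of $\Phi^T$ contains $(x_T,y_T)\ne0$.

\emph{Claim.} If $\Phi^{T'}$ is onto for all nonempty $T'\subsetneq T$ and $\dim\ker\Phi^T\ge2$, then $\Phi^T$ is onto.

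Every kernel element has the form $\zeta=(w\circ x_T,w\circ y_T)$ with $w\in\R^T$. We can choose one with $w$ nonconstant. Let $W$ be the image of $\Phi^T$, and let $(\xi,\eta)\in U_T\times V_T$. Then $\Phi^T_{\xi,\eta}(\zeta)\in W$. Otherwise the map $\Phi^T+t\Phi^T_{\xi,\eta}=\Phi^T_{x_T+t\xi,\,y_T+t\eta}$ would have larger rank than $\Phi^T$ for small $t\ne0$, since its image contains $\Phi^T_{\xi,\eta}(\zeta)$ and a small perturbation of a basis of $W$.

Now $\Phi^T_{\xi,\eta}(\zeta)=-w\circ\Phi^T(\xi,\eta)$, so $w\circ W\subseteq W$. Hence $W$ is closed under multiplication by polynomials in $w$, and in particular by the indicator vector of each level set $T'$ of $w$. Each $T'$ is a proper subset of $T$, so the projection of $W$ to $\R^{T'}$, which is the image of $\Phi^{T'}$, is all of $\R^{T'}$. Thus $W=\R^T$, and the claim is proved.

By induction on $|T|$, the map $\Phi^T$ is onto for every nonempty $T\subsetneq S$. Indeed, either the claim applies, or the kernel is a line and the rank is $\dim U_T+\dim V_T-1\ge|T|$. The map $\Phi^S$ is not onto, because its rank is at most $\dim U+\dim V-1<|S|$. By the claim, its kernel is a line.
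\end{proof}

\begin{lemma}\label{lem:deform}
Let $B$ be a matrix over $\R$ with at least one irrational entry, and let $Bx=0$ and $B^\top y=0$. Arbitrarily close to $(B,x,y)$ there is a triple $(\tilde B,\tilde x,\tilde y)$ with $\tilde B\tilde x=0$ and $\tilde B^\top\tilde y=0$, such that $\tilde B$ keeps all rational entries of $B$ and has at least one more rational entry.
\end{lemma}

\begin{proof}
\emph{Choosing the entries to move.} For a set $T$ of positions define subspaces of $\R^T$ by
\[
U_T=\{(\xi_j)_{(i,j)\in T}:\xi\in\ker B\},\qquad V_T=\{(\eta_i)_{(i,j)\in T}:\eta\in\ker B^\top\}.
\]
Call $T$ \emph{dependent} if it is nonempty and $\dim U_T+\dim V_T\le|T|$.

Only the rational numbers are fixed by all field automorphisms of $\mathbb C$. So there is an automorphism $\sigma$ for which $S_0=\{(i,j):\sigma(B_{ij})\ne B_{ij}\}$ is nonempty. All entries at positions in $S_0$ are irrational. For $\xi\in\ker B$ and $\eta\in\ker B^\top$ we have $\eta^\top B=0$ and $\sigma(B)\sigma(\xi)=0$. Hence
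\[
\sum_{(i,j)\in S_0}\eta_i\,\bigl(B_{ij}-\sigma(B_{ij})\bigr)\,\sigma(\xi_j)=0.
\]
Thus the complex spans of $V_{S_0}$ and $\sigma(U_{S_0})$ are orthogonal under a nondegenerate bilinear form on $\mathbb C^{S_0}$. Since $\sigma$ preserves ranks, $S_0$ is dependent. Let $S\subseteq S_0$ be an inclusion-minimal dependent set.

\emph{The equations for a move.} Define matrices $R$ and $C$ with rows indexed by $S$ through $(R\eta)_{(i,j)}=\eta_i$ and $(C\xi)_{(i,j)}=\xi_j$. Put $\hat x=Cx\in U_S$ and $\hat y=Ry\in V_S$. If $|S|\ge2$, then Lemma~\ref{lem:hadamard} applies to $U_S$ and $V_S$. In this case we first move $(x,y)$ slightly within $\ker B\times\ker B^\top$, so that its conclusion holds at $(\hat x,\hat y)$.

For $d\in\R^S$, the matrix $D=R^\top\diag(d)\,C$ has the entries $d$ on $S$ and zeros elsewhere. Let $G$ be the Moore--Penrose inverse of $B$. For small $d$ put
\[
x(d)=(I+GD)^{-1}x,\qquad y(d)^\top=y^\top(I+DG)^{-1},\qquad K(d)=\diag(d)\bigl(I+CGR^\top\diag(d)\bigr)^{-1}.
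\]
We have $D(I+GD)^{-1}=(I+DG)^{-1}D=R^\top K(d)\,C$. Using $x(d)=x-GDx(d)$ and $y(d)^\top=y^\top-y(d)^\top DG$, we obtain
\[
(B+D)\,x(d)=(I-BG)R^\top K(d)\,\hat x,\qquad y(d)^\top(B+D)=\hat y^\top K(d)\,C\,(I-GB).
\]
The matrices $I-BG$ and $I-GB$ are the orthogonal projections onto $\ker B^\top$ and $\ker B$. So both expressions vanish if the linear functional
\[
\Lambda_d(\xi,\eta)=\hat y^\top K(d)\,\xi-\eta^\top K(d)\,\hat x,\qquad(\xi,\eta)\in U_S\times V_S,
\]
is zero.

\emph{Solving the equations.} If $|S|=1$, then $U_S=\{0\}$ or $V_S=\{0\}$, and $\Lambda_d=0$ for all small $d$.

Let $|S|\ge2$. Since $\Lambda_d(\hat x,\hat y)=0$, the smooth map $d\mapsto\Lambda_d$ takes values in the space of functionals that vanish at $(\hat x,\hat y)$. This space has dimension $\dim U_S+\dim V_S-1<|S|$. We have $\Lambda_0=0$ and $K(d)=\diag(d)+O(\|d\|^2)$, so the derivative at $0$ is the transpose of $\Phi_{\hat x,\hat y}$. The kernel of $\Phi_{\hat x,\hat y}$ is spanned by $(\hat x,\hat y)$, so this derivative is onto the space in question. By the implicit function theorem, the set $\{d:\Lambda_d=0\}$ is a manifold of positive dimension near $0$.

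In both cases every neighbourhood of $0$ contains a nonconstant continuous path on which $\Lambda_d=0$. Some entry of $B+D$ at a position in $S$ is nonconstant along this path, so it is rational at some point $d$. The triple $(B+D,x(d),y(d))$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $(A,b,c)$ be a gap scenario with certificate $(x,y)$. Every irrational entry lies in the interior of its interval, so small changes of such entries again give a scenario. The inequalities $c^\top x<0$ and $b^\top y<0$ are strict, so a small change makes $b$ and $c$ rational. By induction, it suffices to decrease the number of irrational entries of $A$ by an arbitrarily small change that leads to a gap scenario.

Apply Proposition~\ref{prop:gt} to the program with data $(A,0,0)$, and change the sign of the dual solution. This gives a strictly complementary solution of (\ref{eq:cert}). After adding a small multiple of it to $(x,y)$, we may assume that $x_j+(A^\top y)_j>0$ for every sign-restricted $x_j$, and $y_i-(Ax)_i>0$ for every sign-restricted $y_i$.

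Let $I$ be the set of rows for which $y_i$ is unrestricted or positive. Let $J$ be the set of columns for which $x_j$ is unrestricted or positive. Then $y$ vanishes outside $I$ and $x$ vanishes outside $J$. By (\ref{eq:cert}) and (\ref{eq:compl}), the submatrix $B=A_{IJ}$ satisfies
\begin{equation}\label{eq:active}
Bx_J=0,\qquad B^\top y_I=0.
\end{equation}
All the other conditions of Proposition~\ref{prop:farkas} on $A$, $x_J$ and $y_I$ hold as strict inequalities. Hence every sufficiently small change of $(A,x_J,y_I)$ that preserves (\ref{eq:active}) leaves both programs infeasible.

If $A$ has an irrational entry outside $B$, we replace it by a nearby rational number. Otherwise we apply Lemma~\ref{lem:deform} to $(B,x_J,y_I)$.
\end{proof}

\section{Conclusions}

We characterized strongly zero duality gap for the three standard types of interval linear programs, and we proved that testing it is \AR-complete for each of them. This answers both open questions listed in~\cite{NHM} and strengthens their \coNP-hardness theorem to a completeness result. With a fixed number of interval entries in the matrix the problem lies in \coNP, and for type~(C) the step from polynomial to \coNP-complete occurs between one and two entries. Rational scenarios always suffice to exhibit a gap, but scenarios of polynomial size do not.

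\medskip

Two questions remain.
\begin{itemize}
\item[-] What is the complexity of testing strongly zero DG if every entry of $\bA$ has positive width?
\item[-] Is Theorem~\ref{thm:size} of the right order, that is, does every ILP with a gap scenario have a rational one of singly exponential bit size?
\end{itemize}

\end{document}
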